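# Deciding Whether Projected Policy Gradient Avoids Spurious Local Optima is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when projected policy gradient, with exact gradients and a direct tabular policy, solves a finite Markov decision process. It is known to succeed when every state can be an initial state, and it can fail otherwise. We show that, without this assumption, deciding whether it succeeds from the uniform policy is PSPACE-hard, even for acyclic problems with two actions and a fixed discount factor. Deciding whether a spurious local optimum exists at all is NP-complete. With a uniform initial state and a discount factor exponentially close to one, it remains PSPACE-hard to decide which optimal policy the method finds.

## 1 Introduction

Xie et al. [n.d.] argue that the tabular policy gradient objective of a finite *Markov decision process* (MDP) has no spurious local optima. This is correct when the initial state distribution $d^0$ has full support [Scherrer and Geist, 2014; Agarwal et al., 2021; Bhandari and Russo, 2024], and projected policy gradient then terminates at an optimal policy for any constant step size [Liu et al., 2024]. It is not correct for every $d^0$.[^1] Since full support is far from necessary, one may hope to replace it by a checkable condition that says exactly when policy gradient works.

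We show that no such condition exists, under standard complexity assumptions. Deciding whether a spurious local optimum exists is NP-complete, already for episodes of at most two steps (Theorem 2). Deciding whether projected policy gradient becomes stuck in one is PSPACE-hard, and PSPACE-complete in finite precision (Theorem 1). This holds on acyclic MDPs, which one backward pass of dynamic programming solves. A single construction covers all step sizes in $(0,1]$ with divergent sum, and all but an exponentially small fraction of initial policies. With uniform $d^0$ and a discount factor exponentially close to one, the optimum selected is PSPACE-hard to predict, and the path to it can be exponentially long (Theorem 3 and Corollary 1).

Earlier lower bounds exhibit particular MDPs on which policy gradient is slow [Agarwal et al., 2021; Li et al., 2021]. To our knowledge, ours are the first hardness results for predicting its outcome on a single-agent tabular MDP.[^2] They concern the direct parameterization without sampling, and make no claim about softmax policies. The PSPACE constructions use some exponentially small probabilities, written with polynomially many bits.

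## 2 Main Results

We use the notation of Xie et al. [n.d.]. All MDPs are finite, with rational data written in binary, rewards in $[-1,1]$, and $\gamma\in(0,1)$. Transition probabilities may sum to less than one, in which case the remaining probability ends the episode. Let

$$J(\pi)=\sum_s d^0(s)v^\pi(s),\qquad A^\pi(s,a)=q^\pi(s,a)-v^\pi(s),\qquad d^\pi(s)=\sum_{j\ge0}\gamma^j\Pr(S_j=s\mid\pi).$$

A state is *visited* if $d^\pi(s)>0$. A policy is *optimal* if it attains $J^*=\max J$. A *spurious local optimum* is a suboptimal local maximizer of $J$, not necessarily strict. We use the policy gradient theorem [Sutton et al., 2000] and the performance difference lemma [Kakade and Langford, 2002]:

$$\nabla_{\pi(s)}J(\pi)=d^\pi(s)q^\pi_s,\qquad J(\pi')-J(\pi)=\sum_s d^{\pi'}(s)\sum_a\pi'_{s,a}A^\pi(s,a).\tag{1}$$

Thus a policy is stationary exactly when no visited state has an action of positive advantage. It is optimal if no state has one.

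*Projected policy gradient* adds $\eta_t\nabla J$ to the policy and takes the Euclidean projection onto the set of policies. Throughout, $\eta_t\in(0,1]$ and $\sum_t\eta_t=\infty$. For $\mathcal A=\{0,1\}$ and $x_s=\pi_{s,1}$, the update is

$$x_s\leftarrow\operatorname{clip}_{[0,1]}\Big(x_s+\frac{\eta_t}{2}\,d^\pi(s)\big(q^\pi(s,1)-q^\pi(s,0)\big)\Big),\tag{2}$$

applied at all states simultaneously. Its *$b$-bit version* takes $\eta_t=1$ and rounds each increment toward zero to a multiple of $2^{-b}$.

We begin by identifying the local optima. Let $\mathcal R(\pi)$ be the set of states reachable from the support of $d^0$ using only actions with $A^\pi(s,a)=0$.

**Lemma 1.** *A policy $\pi$ is a local optimum if and only if $A^\pi(s,a)\le0$ for all $s\in\mathcal R(\pi)$ and all $a$.*

*Proof.* Suppose that $A^\pi(s,a)>0$ with $s\in\mathcal R(\pi)$. Take a simple path of zero-advantage actions to $s$. Mix into $\pi$ an arbitrarily small amount of these actions, and of $a$ at $s$. In the second identity of (1), the term for $s$ is positive and all others vanish. So $\pi$ is not a local optimum.

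Conversely, suppose that the condition holds. Let $f=v^{\pi'}-v^\pi$ and $f_+=\max\{0,\max_{\mathcal R(\pi)}f\}$. For $s\in\mathcal R(\pi)$,

$$f(s)=\sum_a\pi'_{s,a}\Big[A^\pi(s,a)+\gamma\sum_{s'}P(s,a,s')f(s')\Big].$$

If $A^\pi(s,a)=0$, the bracket is at most $\gamma f_+$. Otherwise it is negative for $\pi'$ close to $\pi$, by continuity. Hence $f_+\le\gamma f_+$, so $f_+=0$ and $J(\pi')\le J(\pi)$. $\square$

Our MDPs are described by networks. A *network* has nodes $1,\dots,N$ and rational coefficients $\beta_i$ and $W_{ij}$, for $j<i$. Given $x\in[0,1]^N$, it computes

$$\Delta_i=\beta_i+\sum_{j<i}W_{ij}y_j,\qquad y_i=x_i\Delta_i.$$

The *inputs* of $i$ are the nodes $j$ with $W_{ij}\ne0$.

The associated MDP has two states for each node: $i$ and its *shadow* $i^\circ$. Choose weights $\mu_s\ge0$ on the states, not all zero. Shadows have weight zero unless stated otherwise. Put

$$c_i=c_{i^\circ}=\max\Big\{1,\ |\beta_i|+\gamma^{-1}\sum_{j<i}|W_{ij}|c_j\Big\},\qquad Z=\sum_s\mu_sc_s,\qquad d^0(s)=\frac{\mu_sc_s}{Z}.$$

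The actions are as follows.

- Action $1$ at $i$ gives reward $\beta_i/c_i$. For each input $j$, with probability $|W_{ij}|c_j/(\gamma c_i)$, it moves to $j$ if $W_{ij}>0$ and to $j^\circ$ if $W_{ij}<0$.
- Action $0$ at $i$ gives reward $0$ and has the same transitions with $j$ and $j^\circ$ exchanged.
- Both actions at $i^\circ$ behave like action $0$ at $i$.

This MDP is acyclic and computable in polynomial time. At shadows, all advantages vanish and the policy never changes.

**Lemma 2.** *Let $x_i=\pi_{i,1}$ and $D_i=Zd^\pi(i)/c_i$.*

*(a) We have $q^\pi(i,1)-q^\pi(i,0)=\Delta_i/c_i$. Thus the increment in (2) is $h_tD_i\Delta_i$, where $h_t=\eta_t/(2Z)$.*

*(b) We have $\mu_i\le D_i\le Z$. If $W_{ij}\ge0$ for all $i>j$, then $D_j=\mu_j+\sum_{i>j}W_{ij}D_ix_i$.*

*(c) If the inputs of $i$ have positive coefficients and no inputs of their own, then $J^*-J(\pi)\ge\mu_i(\max_{x'}y_i(x')-y_i(x))/Z$.*

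*Proof.* Let $w(s)=c_sv^\pi(s)$. By construction,

$$c_iq^\pi(i,0)=w(i^\circ),\qquad c_i\big(q^\pi(i,1)-q^\pi(i,0)\big)=\beta_i+\sum_{j<i}W_{ij}\big(w(j)-w(j^\circ)\big).$$

Induction on $i$ gives $w(i)-w(i^\circ)=y_i$ and (a).

The bounds in (b) follow from $d^0(i)\le d^\pi(i)\le1$ and $c_i\ge1$. If all $W_{ij}\ge0$, only action $1$ at a node can lead to $j$. Hence $d^\pi(j)=d^0(j)+\sum_i d^\pi(i)x_iW_{ij}c_j/c_i$, which is the stated identity.

In case (c), $w(i^\circ)=0$, so $v^\pi(i)=y_i/c_i$. The claim follows because some policy maximizes the values of all states simultaneously. $\square$

We next describe the computation that the network will perform. Deciding the truth of a quantified Boolean formula

$$\Phi=Q_1z_1\cdots Q_nz_n\,\varphi(z),\qquad n\ge1,$$

is PSPACE-complete [Stockmeyer and Meyer, 1973]. We evaluate $\Phi$ by depth-first search on bits called *latches*, ordered as

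$$\mathrm{acc},\ \mathrm{rej},\ z_0',\ z_1,\ z_1',\ \dots,\ z_n,\ z_n'.$$

Let $z_0$ be the constant $1$. Pair $i$ is *pending* if $(z_i,z_i')=(1,0)$. For $i\ge1$, the variable $z_i$ is a *candidate* if $z_i=0$ and either $Q_i=\forall$ and $\varphi(z)=1$, or $Q_i=\exists$ and $\varphi(z)=0$.

All latches start at $0$. Each round *selects* one latch and sets it to $1$:

1. If a pair $i$ is pending, select $z_i'$.
2. Otherwise, if there is a candidate, select the last one, $z_i$, and *clear* all later pairs to $(0,0)$.
3. Otherwise, select $\mathrm{acc}$ if $\varphi(z)=1$ and $\mathrm{rej}$ if $\varphi(z)=0$, and stop.

Call the successive configurations $\sigma^0,\sigma^1,\dots$. Rule 2 increases $z$ lexicographically and is followed by one use of rule 1. So there are at most $K=2^{n+1}$ rounds.

The procedure selects $\mathrm{acc}$ exactly when $\Phi$ is true. Indeed, suppose that it is at an assignment with $z_{i+1}=\dots=z_n=0$. We claim that, without changing $z_1,\dots,z_i$, it reaches an assignment with no candidate after $z_i$, at which $\varphi$ equals the truth value of $Q_{i+1}z_{i+1}\cdots Q_nz_n\varphi$. This is trivial for $i=n$. To pass from $i$ to $i-1$, apply the claim with $z_i=0$. If $z_i$ is then not a candidate, this branch decides $Q_i$. Otherwise $z_i$ is selected, and the branch $z_i=1$ decides $Q_i$. The case $i=0$ proves correctness.

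Define $E_\ell=1$ for the first three latches, and

$$E_{z_i}=E_{z_i'}=1-100\sum_{j=0}^{i-1}(z_j-z_j')\qquad(i\ge1).\tag{3}$$

In each configuration at most one pair is pending, and all other pairs have equal entries. So each latch is either *enabled*, with $E_\ell=1$, or *disabled*, with $E_\ell=-99$. The disabled latches are those after the pending pair. They equal $0$ and are not selected.

We now build the network. The idea is that an unvisited state keeps its bad action, and thereby stores a bit. Sending a little probability to that state lets it learn, which sets the bit. Fix an integer $k\ge576$ and create the following nodes, in order.

- For each latch $\ell$ in turn, create $k$ *cells* $u$, a *reader* $r_\ell$, and an *output* $o_\ell$, with
$$\Delta_u=E_\ell,\qquad \Delta_{r_\ell}=\frac4k\sum_u y_u-3=4m_\ell E_\ell-3,\qquad \Delta_{o_\ell}=2y_{r_\ell}-1.$$
Here $m_\ell$ is the mean of $x_u$ over the cells of $\ell$, and each latch $\ell'$ in (3) is replaced by $y_{o_{\ell'}}$.
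- Create a circuit of NOR *gates* on the outputs, each with $\Delta=1-2\sum_{\text{inputs }j}y_j$. For each $\ell$, one gate $p_\ell$ indicates whether $\ell$ is selected or disabled in the current configuration. In the final configuration all $p_\ell$ are $0$. Using prefix and suffix ORs, $O(n+|\varphi|)$ gates suffice.
- For each latch, create a *valve* $g_\ell$ with
$$\Delta_{g_\ell}=2y_{p_\ell}-1+\varepsilon\sum_{u\text{ a cell of }\ell}y_u+Ly_{o_{\mathrm{acc}}}.$$
- Create one node $s^*$ with $\Delta_{s^*}=y_{o_{\mathrm{acc}}}-y_{o_{\mathrm{rej}}}$.

There are $N=O(kn+|\varphi|)$ nodes. Set

$$T=9N,\qquad \delta=\frac1{16(K+1)},\qquad \varepsilon=\frac{\delta}{4T},\qquad \rho=\frac{\varepsilon\delta}{6}.$$

These choices give

$$99k\varepsilon\le\tfrac12,\qquad \rho\,(2/\varepsilon+4+T)+2\varepsilon T\le\delta,\qquad \tfrac58+(K+1)\delta=\tfrac{11}{16}.\tag{4}$$

Choose $L$ so that $y_{o_{\mathrm{acc}}}=1$ forces $\Delta_{g_\ell}\ge1$ for every $\ell$. Bounding the $|y_i|$ in order by the triangle inequality gives such an $L$ with polynomially many bits.

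We say that $x$ *represents* $\sigma=\sigma^j$ if:

- **(i)** $x_{r_\ell}=x_{o_\ell}=\sigma_\ell$ for each latch, and $m_\ell=1$ whenever $\sigma_\ell=1$;
- **(ii)** each gate has $x$ equal to its Boolean value, each valve has $x_{g_\ell}=p_\ell(\sigma)\vee\sigma_{\mathrm{acc}}$, and $x_{s^*}=\sigma_{\mathrm{acc}}$ if $\sigma$ is final;
- **(iii)** $m_\ell\le\frac58+(j+1)\delta$ for each enabled latch with $\sigma_\ell=0$.

By induction along the latches, (i) implies that $y_{o_\ell}=\sigma_\ell$ and that each $E_\ell$ has its value in $\sigma$.

**Lemma 3.** *Suppose that $\mu\le\rho$ on cells, $1\le\mu\le2$ on valves, and $\mu\ge1$ on all other nodes, with arbitrary weights on shadows. Run (2), or its $b$-bit version with $2^{-b}\le\varepsilon/(2Z)$, from a policy with $m_\ell\le9/16$ for the first three latches. Then the iterates represent $\sigma^0,\sigma^1,\dots$ in turn, up to the final configuration. If $\Phi$ is false, then $m_{\mathrm{acc}}\le11/16$ throughout this period.*

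*Proof.* Let iteration $t$ last for *time* $h_t$. By Lemma 2, $h_tD_i\le1$ and $h_t\le1$, and the total time diverges. In either version of the algorithm, the increment of $x_i$ before clipping is $\omega h_tD_i\Delta_i$ for some $\omega\in[0,1]$. Moreover, $\omega\ge1/2$ whenever $|D_i\Delta_i|\ge\varepsilon$.

So if $\Delta_i$ keeps its sign and $|D_i\Delta_i|\ge\alpha\ge\varepsilon$, then $x_i$ reaches the corresponding endpoint within time $2/\alpha+1$. We say that the node *settles*. In particular, a node other than a cell settles within time $9$ if $\Delta_i$ keeps its sign and $|\Delta_i|\ge1/4$.

Valves are inputs of no node, so $D_{g_\ell}=\mu_{g_\ell}\in[1,2]$. For a cell $u$ of $\ell$, Lemma 2(b) gives

$$D_u=\mu_u+\frac4kD_{r_\ell}x_{r_\ell}+\varepsilon\mu_{g_\ell}x_{g_\ell}.\tag{5}$$

We also use repeatedly that

$$m_\ell\le\tfrac{11}{16}\ \text{ and }\ E_\ell\le1\quad\Longrightarrow\quad\Delta_{r_\ell}\le-\tfrac14.\tag{6}$$

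*Initialization.* Consider one of the first three latches. While $m_\ell\le11/16$, each iteration either lowers $x_{r_\ell}$ by at least $h_tD_{r_\ell}/8$ or leaves it at zero. Hence $\sum_th_tD_{r_\ell}x_{r_\ell}\le9$ over these iterations. By (4), (5), and induction on $t$, up to time $T$ we have

$$m_\ell\le\tfrac9{16}+\tfrac{36}{k}+(\rho+2\varepsilon)T\le\tfrac58+\delta\le\tfrac{11}{16}.$$

These three readers, and then their outputs, settle at $0$. Each later latch has $E_\ell=-99$ once all earlier outputs are $0$, so its reader and output also settle at $0$. The gates then settle in order. Finally the valves settle, since $|\varepsilon\sum_u y_u|\le1/2$ by (4). This takes time at most $9N=T$, and the result represents $\sigma^0$.

Now suppose that $x$ represents a nonfinal configuration $\sigma^j$, in which $\ell$ is selected. We divide the round into two phases.

*Slow phase.* This phase ends at the first iterate with $y_{r_\ell}>1/2$. We show by induction on $t$ that, during it, only cells, $r_\ell$, and $s^*$ can move.

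While this holds, all outputs and all $E_{\ell'}$ keep their values. The gates and valves are therefore pushed toward the endpoints that they already occupy. The valve of $\ell$ equals $1$, so by (5) its cells reach $1$ within time $2/\varepsilon+1$. Its reader then reaches $1$ within time $3$. Thus the phase lasts at most $2/\varepsilon+4$. The remaining nodes stay fixed for the following reasons.

- The output $o_\ell$ stays at $0$, because $\Delta_{o_\ell}\le0$.
- A latch equal to $1$ has $x=\Delta=1$ at all its nodes.
- A disabled latch has $\Delta\le-3$ at its reader, so its reader and output stay at $0$.
- Any other latch has its reader and valve at $0$, so its mean grows at rate at most $\rho$. By (iii), (4), and (6), its reader and output stay at $0$.

This completes the induction.

The phase also cannot be short. The reader $r_\ell$ stays at $0$ until $m_\ell>3/4$. Until then $m_\ell$, which starts at most $11/16$, grows at rate at most $\rho+2\varepsilon\le3\varepsilon$. So the phase lasts at least $1/(48\varepsilon)$. Meanwhile, each disabled latch has its valve at $1$, so its cells fall at rate at least $99\varepsilon/2$ until they reach $0$. Since $99/96>1$, every cell of every disabled latch is $0$ when the phase ends.

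*Fast phase.* We follow the iterates for a further time of at most $T$. At the start, $x_{r_\ell}>1/2$ and $m_\ell>7/8$. Call a latch *kept* if this round neither selects nor clears it. We show by induction on $t$ that kept latches continue to satisfy (i).

The expression $E_\ell$ involves only kept latches, so it remains $1$. Hence the cells, reader, and output of $\ell$ are nondecreasing, and $y_{o_\ell}\in[0,1]$.

A kept latch $\ell'$ also has $E_{\ell'}=1$, unless $\ell=z_i'$ and $\ell'$ belongs to a later pair. In that case $\ell'$ equals $0$, its cells were reset in the slow phase, and

$$E_{\ell'}=1-100(1-y_{o_\ell})\le1.$$

It follows that kept latches equal to $1$ stay fixed. For a kept latch equal to $0$, the mean grows at rate at most $\rho+2\varepsilon$. By (4), it gains at most $\delta$ since the start of the round, or since its reset if it was disabled. Its mean is therefore at most $\frac58+(j+2)\delta\le\frac{11}{16}$. By (6), its reader and output stay at $0$. This completes the induction.

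By (5), the cells of $\ell$ have $D_u\ge2/k$, so they reach $1$ within time $k+1\le9k$. Its reader and output then settle at $1$. Each cleared latch has $E=-99$ once all earlier outputs have settled, so its reader and output settle at $0$. The gates and valves then settle in order, followed by $s^*$ if the new configuration is final. All of this takes time at most $9N=T$.

Properties (i) and (ii) now hold for $\sigma^{j+1}$. Cleared latches are disabled in $\sigma^{j+1}$, so the bound for kept latches gives (iii). Finally, if $\Phi$ is false then $\mathrm{acc}$ is kept in every round, and the same bound gives the last assertion. $\square$

We can now prove the main theorem.

**Theorem 1.** *Fix a rational $\gamma\in(0,1)$. From a quantified Boolean formula $\Phi$ with $n$ variables, one can construct in polynomial time an acyclic two-action MDP with the following property. There is a set of initial policies, containing the uniform policy and all but a $2^{-n}$ fraction of policies by volume, from which (2) becomes constant after finitely many iterations, for all $\eta_t\in(0,1]$ with $\sum_t\eta_t=\infty$. Moreover:*

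- *If $\Phi$ is true, the final policy is optimal.*
- *If $\Phi$ is false, the final policy is a spurious local optimum, and every iterate has $J\le J^*-\gamma/8$.*

*Hence deciding whether (2) reaches an optimal policy from the uniform policy is PSPACE-hard. For the $b$-bit version, with $b$ given in unary, it is PSPACE-complete.*

*Proof.* Take $k=576n$. Give the cells weight $0$ and the other nodes weight $1$, except for $r_{\mathrm{acc}}$. That node receives weight $M$, the sum of $\mu_sc_s$ over all other states. Since $c_{r_{\mathrm{acc}}}=3+4/\gamma$, we have $Z\le8M/\gamma$.

The initial condition of Lemma 3 holds for the uniform policy. By Hoeffding's inequality, it fails on a fraction at most $3e^{-k/128}\le2^{-n}$ of all policies. When it holds, some iterate represents the final configuration.

Suppose that $\Phi$ is false. At that iterate all valves equal $0$, so by (5) the cells of latches equal to $0$ are unvisited. Every other node has $\Delta_i\ne0$ and occupies the endpoint favored by its sign. The policy is therefore fixed. At each visited node, the only zero-advantage action is the one taken, and at shadows the two actions coincide. Thus $\mathcal R(\pi)$ is the set of visited states, and Lemma 1 shows that $\pi$ is a local optimum.

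In this case every iterate has $m_{\mathrm{acc}}\le11/16$, so $y_{r_{\mathrm{acc}}}\le0$. The maximum of $y_{r_{\mathrm{acc}}}$ is $1$. Lemma 2(c) gives $J^*-J\ge M/Z\ge\gamma/8$.

Suppose that $\Phi$ is true. The nodes of $\mathrm{acc}$ now stay at $1$ forever, and so do all valves, by the choice of $L$. Hence $D_i\ge\varepsilon$ at every node. We argue in order that each node other than a valve has an eventually constant integer $\Delta_i$. If this integer is zero, $x_i$ stops moving, and otherwise the node settles. In both cases $y_i$ becomes the integer $\max\{\Delta_i,0\}$. The cells of a latch share this value, so the induction also passes through the readers. The final policy has no positive advantage at any state, so it is optimal.

The same argument applies to the $b$-bit version with $b=\lceil\log_2(2Z/\varepsilon)\rceil$, which is polynomial in the size of $\Phi$. For membership in PSPACE, note that this version has at most $(2^b+1)^{|\mathcal S|}$ possible iterates from the uniform policy. We can simulate that many iterations, testing each for optimality, in polynomial space. $\square$

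We next turn from the trajectory to the landscape.

**Theorem 2.** *Fix a rational $\gamma\in(0,1)$. Deciding whether the direct tabular objective of an MDP has a spurious local optimum is NP-complete. Even with two actions and episodes of at most two steps, it is NP-hard to distinguish MDPs with a local optimum of value at most $J^*-\gamma/4$ from those in which every stationary point is optimal.*

*Proof.* For membership, let $\pi$ be a spurious local optimum. On $\mathcal R(\pi)$ the advantages are nonpositive and average to zero, so every action used by $\pi$ there has zero advantage. Fix one such action at each of these states. Extend this choice to a deterministic policy $\hat\pi$ that minimizes the values of the remaining states.

The set $\mathcal R(\pi)$ is closed under the chosen actions, so $v^{\hat\pi}=v^\pi$ on it. Elsewhere $v^{\hat\pi}\le v^\pi$. On $\mathcal R(\pi)$, zero advantages therefore stay zero and negative ones stay negative. By Lemma 1, $\hat\pi$ is a local optimum with the same value as $\pi$. This certificate can be checked in polynomial time, using linear programming to compute $J^*$.

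For hardness, take a 3SAT instance with $n$ variables and three distinct literals per clause. Create a node for each literal $\lambda$, and one *alarm* node, all with $\Delta=1$ and weight $0$. Then add the following nodes:

$$\begin{aligned}
&\text{for each variable } z: &&\Delta=y_z-y_{\neg z},\\
&\text{for each clause }\lambda_1\vee\lambda_2\vee\lambda_3: &&\Delta=y_{\neg\lambda_1}+y_{\neg\lambda_2}+y_{\neg\lambda_3}+y_{\mathrm{alarm}}-\tfrac52,\\
&\text{one prize node}: &&\Delta=3y_{\mathrm{alarm}}-2+\tfrac1{2n}\textstyle\sum_\lambda y_\lambda.
\end{aligned}$$

Variable and clause nodes have weight $1$. The prize node has weight $M$, the sum of $\mu_sc_s$ over all other states. Thus $Z=M(3+4/\gamma)$, and episodes last at most two steps.

Given a satisfying assignment, set $x_\lambda$ to the truth value of $\lambda$. Set each variable node to the value of its variable, and all other nodes to $0$. Among the nodes of weight zero, exactly the true literals are visited. Every visited node strictly prefers its current action, so Lemma 1 gives a local optimum. The prize node has $y=0$, while its maximum is $2$. Lemma 2(c) gives $J^*-J\ge2M/Z\ge\gamma/4$.

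Now suppose that the instance is unsatisfiable, and let $\pi$ be stationary. Each variable node leads to at least one of its two literal nodes, and a visited literal node has $y=1$. Choosing one such literal for each variable gives an assignment, which violates some clause.

That clause has $\Delta\ge1/2$, so it takes action $1$ and the alarm is visited. Then $y_{\mathrm{alarm}}=1$, so the prize node takes action $1$ and all literal nodes are visited. Every node is now visited, so stationarity implies optimality. $\square$

Finally, we consider uniform $d^0$. Here Lemma 1 rules out spurious local optima, but the computation can still take place.

**Theorem 3.** *From $\Phi$ one can construct in polynomial time a two-action MDP with uniform $d^0$, a rational $\gamma$ exponentially close to $1$, and a state $s^*$, with the following property. For all $\eta_t\in(0,1-\gamma]$ with $\sum_t\eta_t=\infty$, update (2) started at the uniform policy terminates at an optimal policy. This policy has $\pi_{s^*,1}=1$ if $\Phi$ is true, and $\pi_{s^*,1}=0$ otherwise.*

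*Proof.* Use the network of Lemma 3 with $k=576$, weight $0$ on cells, and weight $1$ on the other nodes. Let $Z_0$ be the value of $Z$ at discount factor $1/2$, and set $\gamma=1-\rho/Z_0$. Since $\rho\le1/(2N)$ and $Z_0\ge1$, we have $\gamma^N\ge1/2$. In particular $\gamma\ge1/2$, so $Z\le Z_0$.

Let $\nu$ be the initial distribution of the associated acyclic MDP. Modify this MDP so that it jumps to a state drawn from $\nu$ whenever an episode would end. Give the modified MDP the uniform initial distribution on its $2N$ states.

In the acyclic MDP, let $\psi(s)$ be the expectation of $\gamma^{\text{length}}$ for an episode starting at $s$. The probability of moving from $\{i,i^\circ\}$ to $\{j,j^\circ\}$ depends only on $i$ and $j$. Hence $\psi$ does not depend on the policy, and $\gamma^N\le\psi\le\gamma$.

Write $v(\nu)$ and $\psi(\nu)$ for averages under $\nu$. The modified values satisfy $\tilde v^\pi(s)=v^\pi(s)+\psi(s)\tilde v^\pi(\nu)$. The modified objective is therefore

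$$\tilde J(\pi)=\frac1{2N}\Big(\sum_sv^\pi(s)+\Lambda v^\pi(\nu)\Big),\qquad \Lambda=\frac{\sum_s\psi(s)}{1-\psi(\nu)}.$$

Using $1-\gamma^N\le N(1-\gamma)$, we obtain

$$\frac1{1-\gamma}\le\Lambda\le\frac{2N\gamma}{1-\gamma}.$$

Thus $\tilde J=\kappa J'$, where $\kappa=1+\Lambda/(2N)\le1/(1-\gamma)$ and $J'$ is the objective of the acyclic MDP with weights

$$\mu_s'=\mu_s+\frac{Z}{\Lambda c_s}\in(\mu_s,\ \mu_s+\rho].$$

Projected gradient ascent on $\tilde J$ is ascent on $J'$ with step sizes $\kappa\eta_t\le1$. So Lemma 3 applies, and some iterate represents the final configuration.

If $\Phi$ is true, that iterate has $x_{s^*}=1$. From then on $y_{o_{\mathrm{acc}}}=1$, while $y_{o_{\mathrm{rej}}}\le1$ for every policy. Hence $\Delta_{s^*}\ge0$ and $x_{s^*}$ stays at $1$. If $\Phi$ is false, the symmetric argument keeps $x_{s^*}$ at $0$.

All weights $\mu'_s$ are positive. By induction along the nodes, each $\Delta_i$ is eventually constant, after which it is zero or $x_i$ reaches the favored endpoint in finitely many iterations. The iterates therefore terminate at an optimal policy. $\square$

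**Corollary 1.** *There are two-action MDPs on which (2), started at the uniform policy, moves one action probability between $0$ and $1$ at least $2^{\Omega(|\mathcal S|)}$ times. This holds for acyclic MDPs with any fixed rational $\gamma\in(0,1)$ and the step sizes of Theorem 1. It also holds with uniform $d^0$, for the discount factors and step sizes of Theorem 3.*

*Proof.* Let $\varphi$ be the constant $1$, let all quantifiers be universal, and take $k=576$ in either construction. Then $|\mathcal S|=O(n)$. The procedure passes through all $2^n$ assignments in lexicographic order, so $z_n'$ changes $2^n-1$ times. By Lemma 3, the action probability at the output of $z_n'$ follows each of these changes. $\square$

## References

Agarwal, A., Kakade, S. M., Lee, J. D., and Mahajan, G. (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research*, 22(98):1–76.

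Bhandari, J. and Russo, D. (2024). Global optimality guarantees for policy gradient methods. *Operations Research*, 72(5):1906–1927.

Chatziafratis, V., Roughgarden, T., and Wang, J. R. (2019). On the computational power of online gradient descent. In *Conference on Learning Theory*.

DeWeese, A. and Qu, G. (2026). Revisiting policy gradients for restricted policy classes: Escaping myopic local optima with $k$-step policy gradients. *arXiv preprint arXiv:2605.10909*.

Fearnley, J., Goldberg, P. W., Hollender, A., and Savani, R. (2021). The complexity of gradient descent: CLS = PPAD ∩ PLS. In *ACM Symposium on Theory of Computing*.

Fearnley, J. and Savani, R. (2015). The complexity of the simplex method. In *ACM Symposium on Theory of Computing*.

Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. In *International Conference on Machine Learning*.

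Li, G., Wei, Y., Chi, Y., and Chen, Y. (2021). Softmax policy gradient methods can take exponential time to converge. *arXiv preprint arXiv:2102.11270*.

Liu, J., Li, W., Lin, D., Wei, K., and Zhang, Z. (2024). On the convergence of projected policy gradient for any constant step sizes. *arXiv preprint arXiv:2311.01104*.

Melekopoglou, M. and Condon, A. (1994). On the complexity of the policy improvement algorithm for Markov decision processes. *ORSA Journal on Computing*, 6(2):188–192.

Scherrer, B. and Geist, M. (2014). Local policy search in a convex space and conservative policy iteration as boosted policy search. In *ECML PKDD*.

Šíma, J. and Orponen, P. (2003). Continuous-time symmetric Hopfield nets are computationally universal. *Neural Computation*, 15(3):693–733.

Stockmeyer, L. J. and Meyer, A. R. (1973). Word problems requiring exponential time. In *ACM Symposium on Theory of Computing*.

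Sutton, R. S., McAllester, D. A., Singh, S. P., and Mansour, Y. (2000). Policy gradient methods for reinforcement learning with function approximation. In *Advances in Neural Information Processing Systems*, pages 1057–1063.

Xie, T., Bai, Y., and Thomas, P. S. (n.d.). Policy gradient has no spurious local optima. Manuscript.

[^1]: The proof of Theorem 1 of Xie et al. [n.d.] needs the improvable state to be visited with positive probability. The need for exploration is well known, and examples are given by Kakade and Langford [2002], Bhandari and Russo [2024], and DeWeese and Qu [2026].

[^2]: The closest work is that of Fearnley and Savani [2015], who prove that predicting the optimum selected by Dantzig's single-switch policy iteration is PSPACE-complete. They encode Boolean gates by differences of state values, as we do, and use a counter due to Melekopoglou and Condon [1994]. Theorem 3 asks their question of policy gradient. Their algorithm always reaches an optimum and switches one action at a time, whereas policy gradient moves all visited states at once, at speeds that depend on the policy. Our construction uses this dependence as its memory. Related hardness and simulation results hold for gradient descent on general objectives [Fearnley et al., 2021], online gradient descent [Chatziafratis et al., 2019], and continuous-time Hopfield networks [Šíma and Orponen, 2003].
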